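\documentclass[11pt,a4paper]{article}
\usepackage[left=2.0cm,top=2.45cm,bottom=2.45cm,right=2.0cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dint}{\textup{d}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\XX{\mathbb{X}}
\def\sfN{\mathsf{N}}
\def\cX{\mathcal{X}}

\begin{document}

\title{\bfseries Moment bounds on Poisson spaces\\ via an elementary interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the moment bounds of Gusakova, Sambale and Th\"ale for integrable functionals of a Poisson process with $\sigma$-finite intensity measure. It interpolates between two independent and two identical copies of the process and then applies the Mecke formula and H\"older's inequality. No entropy inequality and no recursion over the order of the moment are needed. All real orders $p\geq 2$ are covered, and the factors $2\kappa p$ and $8\kappa p$ of the original bounds, where $\kappa\approx 1.27$, are both replaced by $2(p-1)$.
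\end{abstract}

\section{Introduction}

The fluctuations of a functional $F$ of a Poisson process can be controlled by the effect of adding or deleting a single point. For upper deviations the relevant quantity is the random variable $V^+$, which collects the squares of all the decreases of $F$ that such a change can cause, see \eqref{eq:Defv} below. Bachmann and Peccati \cite{BP} deduced from Wu's modified log-Sobolev inequality \cite{Wu} that $F$ has a sub-Gaussian upper tail if $V^+$ is bounded. For unbounded $V^+$ one has the moment bound
\begin{equation}\label{eq:GST}
\|(F-\EE[F])_+\|_p\leq\sqrt{2\kappa p\,\|V^+\|_{p/2}},\qquad \kappa:=\frac{\sqrt e}{2(\sqrt e-1)},
\end{equation}
valid for integrable $F$ and $p\geq 2$. Together with its versions for lower and two-sided deviations, this is the main theorem of Gusakova, Sambale and Th\"ale \cite[Theorem 4.1]{GST}. Up to constants it was found independently by Adamczak, Polaczyk and Strzelecki \cite{APS}. These two proofs, the only ones we know of, follow the method of Boucheron, Bousquet, Lugosi and Massart \cite{BBLM} and consist of three stages. First one needs a family of entropy inequalities, namely Chafa\"{\i}'s modified $\Phi$-Sobolev inequalities \cite{Chafai} in \cite{GST} and Beckner inequalities derived from Wu's inequality in \cite{APS}. Next, this family is converted into a recursion between the moments of orders $p$ and $p-1$. Finally, the recursion is solved by an induction that starts from the Poincar\'e inequality.

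The aim of this note is to prove the same theorem without any of these stages. Apart from the construction of a Poisson process, the only fact from point process theory that we use is the Mecke formula. In Section \ref{sec:Identity} we obtain a classical covariance identity by differentiating a power series. It involves two copies of the process, which share a proportion $t$ of their points. In Section \ref{sec:Estimate} we apply the Mecke formula to the shared points. This produces $V^+$ at the price of a factor $1/\sqrt t$, which is integrable on $(0,1)$. In Section \ref{sec:Moments} one application of H\"older's inequality and a routine approximation then give \eqref{eq:GST} with $2(p-1)$ in place of $2\kappa p$, along with the other two bounds of \cite[Theorem 4.1]{GST}.

Most of the ingredients have appeared before. The covariance identity can be found in \cite{HP} and \cite[Theorem 20.2]{LP}, and our derivation of it is the interpolation argument of Houdr\'e, P\'erez-Abreu and Surgailis \cite{HPS}. Writing a moment as a covariance and closing the estimate by H\"older's inequality is a device of Chatterjee \cite[Theorem 1.5]{Chatterjee}. The arguments closest to ours are those of Paulin, Mackey and Tropp \cite[Theorem 4.2 and Remark 4.1]{PMT} for independent random variables and of Huang and Tropp \cite[Theorem 3.2]{HT} for Markov semigroups satisfying the Bakry--\'Emery criterion. They also avoid entropy and reach constants of the same form, and we borrow from them the splitting of a product of two differences with a time-dependent weight. On the Poisson space, the idea of applying the Mecke formula only to differences of one sign is due to Bachmann and Peccati, who also asked whether this formula can be combined with covariance representations \cite[Section 1.4]{BP}. Gieringer and Last \cite[Theorem 2.5]{GL} did so for non-decreasing functionals that satisfy a self-bounding condition and whose averaged differences have a deterministic bound. Our contribution is Proposition \ref{prop:Estimate}, which bounds the covariance in terms of $V^+$ itself and needs no such structural assumption.

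\section{A covariance identity for Poisson functionals}\label{sec:Identity}

Throughout, $\eta$ is a Poisson process on a measurable space $(\XX,\cX)$ with $\sigma$-finite intensity measure $\mu$. We regard it as a random element of the space $\sfN$ of $\sigma$-finite counting measures on $\XX$, whose $\sigma$-field is generated by the counts $\xi\mapsto\xi(B)$, $B\in\cX$. Since only distributions matter, all Poisson processes are taken to be countable sums of Dirac measures \cite[Corollary 3.7]{LP}. A \textbf{Poisson functional} is a random variable $F=f(\eta)$ with a measurable function $f:\sfN\to\RR$, and the \textbf{difference operator} is given by $D_xf(\xi):=f(\xi+\delta_x)-f(\xi)$. The \textbf{Mecke formula} \cite[Theorem 4.1]{LP} states that
\begin{equation}\label{eq:Mecke}
\EE\int_\XX h(x,\eta+\delta_x)\,\mu(\dint x)=\EE\int_\XX h(x,\eta)\,\eta(\dint x)
\end{equation}
for all measurable $h:\XX\times\sfN\to[0,\infty]$.

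Suppose now that $\mu(\XX)<\infty$. For $r,s,u\geq 0$ let $\alpha_r$, $\beta_s$ and $\beta'_u$ denote independent Poisson processes with intensity measures $r\mu$, $s\mu$ and $u\mu$. The \textbf{interpolation} we work with is
\[
\eta_t:=\alpha_t+\beta_{1-t},\qquad\eta_t':=\alpha_t+\beta'_{1-t},\qquad t\in[0,1].
\]
For every $t$, both $\eta_t$ and $\eta_t'$ have the distribution of $\eta$. They are independent for $t=0$ and equal for $t=1$.

\begin{proposition}[Covariance identity]\label{prop:Identity}
Let $\mu(\XX)<\infty$ and let $f,g:\sfN\to\RR$ be bounded and measurable. Then
\[
\Cov(f(\eta),g(\eta))=\int_0^1\EE\int_\XX D_xg(\eta_t)\,D_xf(\eta_t')\,\mu(\dint x)\,\dint t.
\]
\end{proposition}

\begin{proof}
The process $\alpha_r$ consists of a Poisson number of independent points, so for bounded measurable $h$,
\[
\EE[h(\alpha_r)]=e^{-r\mu(\XX)}\sum_{n=0}^\infty\frac{r^n}{n!}\int_{\XX^n}h(\delta_{x_1}+\ldots+\delta_{x_n})\,\mu^n(\dint(x_1,\ldots,x_n)).
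\]
Differentiating term by term gives
\begin{equation}\label{eq:Derivative}
\frac{\dint}{\dint r}\EE[h(\alpha_r)]=\EE\int_\XX D_xh(\alpha_r)\,\mu(\dint x).
\end{equation}
Put $\Psi(r,s,u):=\EE[g(\alpha_r+\beta_s)f(\alpha_r+\beta'_u)]$. By the same expansion, $e^{(r+s+u)\mu(\XX)}\Psi(r,s,u)$ is an everywhere convergent power series. Hence $\Psi$ is smooth, and each of its three partial derivatives is given by \eqref{eq:Derivative}. With $y:=g(\eta_t)$, $y_x:=g(\eta_t+\delta_x)$, $z:=f(\eta_t')$ and $z_x:=f(\eta_t'+\delta_x)$, the chain rule yields
\[
\frac{\dint}{\dint t}\Psi(t,1-t,1-t)=\EE\int_\XX\big((y_xz_x-yz)-(y_x-y)z-y(z_x-z)\big)\,\mu(\dint x).
\]
The integrand equals $(y_x-y)(z_x-z)$. Since $\Psi(1,0,0)-\Psi(0,1,1)=\Cov(f(\eta),g(\eta))$, the claim follows by integration over $t$.
\end{proof}

\section{A covariance estimate for Poisson functionals}\label{sec:Estimate}

This section contains the main step of the argument. As in \cite{GST} we write $y_+:=\max\{y,0\}$ and $y_-:=\min\{y,0\}$, so that $y=y_++y_-$. For measurable $f:\sfN\to\RR$ and $\xi\in\sfN$ we put\footnote{The function $f$ is a measurable function of countably many counts $\xi(A_1),\xi(A_2),\ldots$. Replacing them by $(\xi(A_j)-\mathbf{1}_{A_j}(x))_+$ defines $f(\xi-\delta_x)$ in a jointly measurable way, so no assumption on $\XX$ is needed.}
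\begin{equation}\label{eq:Defv}
v_f(\xi):=\int_\XX(D_xf(\xi))_-^2\,\mu(\dint x)+\int_\XX(f(\xi)-f(\xi-\delta_x))_+^2\,\xi(\dint x).
\end{equation}

\begin{proposition}[Covariance estimate]\label{prop:Estimate}
Let $\mu(\XX)<\infty$ and $F=f(\eta)$ with $f$ bounded and measurable. Let $\varphi:\RR\to\RR$ be convex and non-decreasing, with right derivative $\varphi'$. Then
\[
\Cov(F,\varphi(F))\leq\int_0^1\EE\big[\varphi'(f(\eta_t))\,\big(v_f(\eta_t)+v_f(\eta_t')\big)\big]\,\frac{\dint t}{2\sqrt t}.
\]
\end{proposition}

\begin{proof}
Put $g:=\varphi\circ f$ and $w:=\varphi'\circ f\geq 0$. Fix $t\in(0,1]$ and abbreviate $a:=D_xf(\eta_t)$ and $b:=D_xf(\eta_t')$. By convexity,
\[
w(\eta_t)\,a_-\leq w(\eta_t)\,a\leq D_xg(\eta_t)\leq w(\eta_t+\delta_x)\,a\leq w(\eta_t+\delta_x)\,a_+.
\]
Multiplying the upper bound by $b_+\geq 0$ and the lower bound by $b_-\leq 0$ and adding, we get
\[
D_xg(\eta_t)\,b\leq w(\eta_t+\delta_x)\,a_+b_++w(\eta_t)\,a_-b_-.
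\]
Since $2\sqrt t\,a_\pm b_\pm\leq a_\pm^2+t\,b_\pm^2$, it follows that
\begin{equation}\label{eq:Split}
\EE\int_\XX D_xg(\eta_t)\,D_xf(\eta_t')\,\mu(\dint x)\leq\frac{Q(a)+t\,Q(b)}{2\sqrt t},
\end{equation}
where
\[
Q(c):=\EE\int_\XX\big(w(\eta_t+\delta_x)\,c_+^2+w(\eta_t)\,c_-^2\big)\,\mu(\dint x),\qquad c\in\{a,b\}.
\]
The Mecke formula \eqref{eq:Mecke} for $\eta_t$, applied to the first summand, shows that
\[
Q(a)=\EE[w(\eta_t)\,v_f(\eta_t)].
\]
For $Q(b)$ we condition on $\beta_{1-t}$ and $\beta'_{1-t}$ and use the Mecke formula for the shared part $\alpha_t$. Its intensity measure is $t\mu$, and a point added to $\alpha_t$ is added to both $\eta_t$ and $\eta_t'$. Thus
\[
t\,\EE\int_\XX w(\eta_t+\delta_x)\,b_+^2\,\mu(\dint x)=\EE\Big[w(\eta_t)\int_\XX(f(\eta_t')-f(\eta_t'-\delta_x))_+^2\,\alpha_t(\dint x)\Big].
\]
Using $\alpha_t\leq\eta_t'$ here, and $t\leq 1$ in the second summand of $t\,Q(b)$, we obtain
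\[
t\,Q(b)\leq\EE[w(\eta_t)\,v_f(\eta_t')].
\]
It remains to insert both results into \eqref{eq:Split} and to apply Proposition \ref{prop:Identity}.
\end{proof}

\section{Moment and concentration bounds for Poisson functionals}\label{sec:Moments}

We return to a general $\sigma$-finite intensity measure $\mu$ and write $\|F\|_p:=(\EE[|F|^p])^{1/p}\in[0,\infty]$. The three quantities associated with $F=f(\eta)$ in \cite{GST} are $V^+:=v_f(\eta)$, $V^-:=v_{-f}(\eta)$ and
\[
V:=V^++V^-=\int_\XX(D_xf(\eta))^2\,\mu(\dint x)+\int_\XX(f(\eta)-f(\eta-\delta_x))^2\,\eta(\dint x).
\]

\begin{theorem}[Moment bounds]\label{thm:Moments}
For every integrable Poisson functional $F$ and every real $p\geq 2$,
\begin{align}
\|(F-\EE[F])_+\|_p&\leq\sqrt{2(p-1)\,\|V^+\|_{p/2}},\label{eq:Upper}\\
\|(F-\EE[F])_-\|_p&\leq\sqrt{2(p-1)\,\|V^-\|_{p/2}},\label{eq:Lower}\\
\|F-\EE[F]\|_p&\leq\sqrt{2(p-1)\,\|V\|_{p/2}}.\label{eq:TwoSided}
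\end{align}
\end{theorem}

\begin{proof}
Suppose first that $\mu$ is finite and $f$ is bounded. Subtracting a constant, we may assume that $\EE[F]=0$. We apply Proposition \ref{prop:Estimate} with $\varphi(y)=y_+^{p-1}$, for which $\varphi'(y)\leq(p-1)y_+^{p-2}$ (for $p=2$, powers with exponent $p-2$ are read as $1$). Both $\eta_t$ and $\eta_t'$ are distributed like $\eta$, and $\int_0^1\frac{\dint t}{2\sqrt t}=1$. Therefore H\"older's inequality with exponents $\frac{p}{p-2}$ and $\frac p2$ gives
\[
\|F_+\|_p^p=\Cov(F,\varphi(F))\leq 2(p-1)\,\|F_+\|_p^{p-2}\,\|V^+\|_{p/2}.
\]
As $\|F_+\|_p$ is finite, \eqref{eq:Upper} follows.

In the general case choose measurable sets $B_n\uparrow\XX$ with $\mu(B_n)<\infty$. Let $\chi_n$ and $\zeta_n$ be the restrictions of $\eta$ to $B_n$ and to $\XX\setminus B_n$, which are independent Poisson processes. With $T_n(y):=\max\{-n,\min\{y,n\}\}$ define
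\[
f_n(\xi):=\EE[T_n(f(\xi+\zeta_n))],\qquad F_n:=f_n(\chi_n)=\EE[T_n(F)\,|\,\chi_n].
\]
Then $F_n$ is a bounded functional of $\chi_n$, whose intensity measure $\mu(\,\cdot\,\cap B_n)$ is finite. Let $V_n^+$ be the corresponding quantity $V^+$. The map $T_n$ is non-decreasing and $1$-Lipschitz and $y\mapsto y_+^2$ is convex, so by Jensen's inequality
\[
(f_n(\xi)-f_n(\xi'))_+^2\leq\EE\big[(f(\xi+\zeta_n)-f(\xi'+\zeta_n))_+^2\big],\qquad\xi,\xi'\in\sfN.
\]
The choices $\xi'=\xi+\delta_x$ and $\xi'=\xi-\delta_x$ give the two integrands in \eqref{eq:Defv}. Integrating over $x\in B_n$ we find that almost surely
\begin{equation}\label{eq:Vn}
V_n^+\leq\EE[V^+\,|\,\chi_n].
\end{equation}
In particular $\|V_n^+\|_{p/2}\leq\|V^+\|_{p/2}$, and the first part of the proof shows that
\[
\|(F_n-\EE[F_n])_+\|_p^2\leq 2(p-1)\,\|V^+\|_{p/2}.
\]
The $\sigma$-fields $\sigma(\chi_n)$ increase and generate $\sigma(\eta)$. Hence, by dominated and martingale convergence,
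\[
\|F_n-F\|_1\leq\|T_n(F)-F\|_1+\big\|\EE[F\,|\,\chi_n]-F\big\|_1\longrightarrow 0.
\]
So $F_n-\EE[F_n]\to F-\EE[F]$ almost surely along a subsequence, and Fatou's lemma proves \eqref{eq:Upper}.

Inequality \eqref{eq:Lower} is \eqref{eq:Upper} for $-F$. Adding the $p$-th powers of these two inequalities and using $(V^+)^{p/2}+(V^-)^{p/2}\leq V^{p/2}$ yields \eqref{eq:TwoSided}.
\end{proof}

\begin{remark}
In \cite[Theorem 4.1]{GST} the factor under the square root is $2\kappa p$ in \eqref{eq:Upper} and \eqref{eq:Lower}, and $8\kappa p$ in \eqref{eq:TwoSided}. Since $\kappa>1$ and the assumptions are the same, Theorem \ref{thm:Moments} contains that result. We do not claim that $2(p-1)$ is optimal, or that an optimized entropy argument could not improve on it.
\end{remark}

Tail estimates can be deduced from Theorem \ref{thm:Moments} by Markov's inequality, as in \cite{GST}. It is just as quick to use an exponential function in Proposition \ref{prop:Estimate}.

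\begin{corollary}[Concentration bounds]\label{cor:Tails}
Let $F$ be an integrable Poisson functional, $L>0$ and $r\geq 0$. If $V^+\leq L$ almost surely, then
\[
\PP(F-\EE[F]\geq r)\leq e^{-r^2/(4L)}.
\]
If $V^-\leq L$ almost surely, the same bound holds for $\PP(F-\EE[F]\leq-r)$. If $V\leq L$ almost surely, then $\PP(|F-\EE[F]|\geq r)\leq 2e^{-r^2/(4L)}$.
\end{corollary}

\begin{proof}
Let $V^+\leq L$ and put $m(\lambda):=\EE[e^{\lambda(F-\EE[F])}]$ for $\lambda\geq 0$. If $\mu$ is finite and $f$ is bounded, Proposition \ref{prop:Estimate} with $\varphi(y)=e^{\lambda(y-\EE[F])}$ gives $m'(\lambda)\leq 2\lambda L\,m(\lambda)$, and hence $m(\lambda)\leq e^{\lambda^2L}$. By \eqref{eq:Vn} the approximations $F_n$ from the previous proof satisfy $V_n^+\leq L$, so Fatou's lemma extends this bound to the general case. Markov's inequality with $\lambda=r/(2L)$ proves the first claim. The second claim is the first one for $-F$, and the third follows from the other two because $V^\pm\leq V$.
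\end{proof}

\begin{remark}
Corollary \ref{cor:Tails} implies \cite[Corollary 4.3]{GST}, through which the general theory enters the applications to Poisson polytopes and Poisson cylinder models in \cite[Section 5]{GST}. The tail bounds themselves are not new. In \cite[Corollaries 3.3 and 3.4]{BP} they are derived from Wu's inequality, with the better denominator $2L$ in place of $4L$.
\end{remark}

\end{document}
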